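# The Critical Tenure of Tabu Search on Random Objective Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic Tabu Search (TS) can be made to explore the whole solution space if it records every solution visited. The TS used in practice remembers only attributes of its last $t$ moves, and eventually cycles. We determine how much of the space it explores first, for the swap neighborhood on permutations and the 2-opt neighborhood on tours, when the $N$ solutions are ranked uniformly at random. The algorithm takes the best admissible move, forbids restoring a dropped element for $t$ iterations, and uses no aspiration criterion. For problem size $n$ and $n\ln^3n\le t\le n^{5/3}/\ln n$, with probability tending to one it visits $N^{\alpha+o(1)}$ solutions, where $\alpha=\min\{1,\frac12+\frac12(t/t^*)^2\}$. The critical tenure $t^*$ is asymptotic to $\sqrt{n^3\ln n/4}$ for swaps and to $\sqrt{n^3\ln n/8}$ for 2-opt. In this model a tabu list of polynomial size therefore carries the search through $N^{1-o(1)}$ solutions, and the tenure needed has a sharp threshold.

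**Key Words:** tabu search, convergence, tabu tenure, cycling, random objective function

## 1. Introduction

Let $X$ be a finite set of $N$ solutions with a neighborhood structure, and consider the problem

$$(P)\qquad \text{Minimize } c(x) \text{ subject to } x\in X.$$

Tabu Search (TS) moves from a solution to a neighbor, improving or not, and relies on memory to avoid going round in circles (Glover, 1990; Glover and Laguna, 1997). Hanafi (2000) proved a conjecture of Glover on its convergence: if the neighborhood is symmetric and connected, a search that prefers unvisited neighbors, and otherwise takes the least recently visited one, explores all of $X$. Glover and Hanafi (2002) gave explicit bounds and further convergent designs. These algorithms keep a record that grows with the number of solutions visited. Faigle and Kern (1992) obtained convergence in another way, by randomizing the moves as in simulated annealing.

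The basic method of practice is covered by neither approach. It is deterministic, and it stores only the attributes of the last $t$ moves. Hanafi (2000) recalls that the tenure $t$ must be chosen with care, and leaves the cost of the memory for future work. The choice has been guided by experiment and by adaptive rules (Taillard, 1991; Battiti and Tecchiolli, 1994; Watson et al., 2005). The underlying question is whether a short list of attributes can do the work of a complete memory, and if so how long it must be.

We study this question for a typical objective function. The algorithm only compares costs, so its trajectory depends only on the ranking of the solutions, and we give all $N!$ rankings equal weight. This is the uncorrelated landscape of Kauffman and Levin (1987). It offers no structure to exploit, so it isolates the ability of the memory to prevent cycling.

We treat swaps and 2-opt moves, without aspiration, for tenures between $n\ln^3n$ and $n^{5/3}/\ln n$. Let $\Delta$ be the size of a neighborhood and $\kappa$ the number of moves forbidden by one tabu element. We prove that, with probability tending to one, the number of solutions ever visited is

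$$N^{o(1)}\min\left\{N,\ \sqrt N\,e^{\kappa t^2/\Delta}\right\}.$$

The two terms are equal at the *critical tenure*

$$t^*=\sqrt{\frac{\Delta\ln N}{2\kappa}}.$$

Within the stated range, a tenure of smaller order than $t^*$ gives $N^{1/2+o(1)}$ solutions, as for the iteration of a random mapping (Harris, 1960). A tenure of at least $t^*$ gives $N^{1-o(1)}$. If the costs are independent and uniform on $N^\rho$ values, with $0<\rho<1$ fixed and ties broken in a fixed random order, such a tenure finds a global optimum with probability tending to one. We do not prove this for a unique optimum.

The closest earlier models are the "tourist walks" of Lima et al. (2001), which move to the nearest point not recently visited. Terçariol et al. (2007) found a critical memory length on a line, and Terçariol and Martinez (2008) analyzed independent random distances. There the memory consists of whole points, not of attributes. The idea of cutting a deterministic trajectory in a random medium into nearly independent pieces, at places where it does not interact with itself, is used by Elboim and Sly (2022) and Elboim et al. (2025) for lattice models. We use it too, although our proofs do not depend on their results. We know of no earlier rigorous determination of the number of solutions explored by a fixed-tenure, attribute-based TS on these neighborhoods.

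Section 2 defines the algorithm. Section 3 studies runs of polynomial length, and in particular the probability that two of them merge. Section 4 transfers these estimates to one run of exponential length and proves the theorem.

## 2. Fixed-tenure tabu search algorithm

A solution is a set of $n$ edges, called *elements*. A move drops two elements and adds two others on the same four endpoints. We consider two cases.

- *Swap.* The solutions are the perfect matchings of $K_{n,n}$, that is, assignments of $n$ items to $n$ positions. Here $N=n!$, $\Delta=n(n-1)/2$ and $\kappa=1$.
- *2-opt.* The solutions are the Hamiltonian cycles of $K_n$. Here $N=(n-1)!/2$, $\Delta=n(n-3)/2$ and $\kappa=2$.

Both have the following properties.

**A1.** At most two solutions contain $n-2$ given elements, so a move is determined by the pair it drops. For fixed $r$, only $O(1)$ solutions contain $n-r$ given elements.

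**A2.** Every element outside $x$ is added by exactly $\kappa$ moves from $x$.

**A3.** Two distinct solutions have at most $4\kappa$ common neighbors.

**A4.** The relabelings of the items, or of the cities, form a group $\Gamma$ that preserves the moves and acts transitively on $X$.

To see A3, let $z$ be a common neighbor of $x$ and $y$, so that $2\le|y\setminus x|\le4$. The move from $x$ to $z$ must add an element of $y\setminus x$. Otherwise $y\setminus z=y\setminus x$, and $x,y,z$ share $n-2$ elements.

**Fixed-tenure Tabu Search (FTS) algorithm**

*Step 0*: Choose $x_0\in X$ independently of $c$, and set $k=0$.

*Step 1*: Let $F_k$ be the set of elements dropped in the last $\min(k,t)$ moves. Let $A_k$ be the set of neighbors of $x_k$ that contain no element of $F_k$.

*Step 2*: Let $x_{k+1}$ be the solution of least cost in $A_k$. Set $k=k+1$ and go to *Step 1*.

We take the costs to be independent exponential variables of mean one, which gives a uniformly random ranking. Throughout, $n\to\infty$ and

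$$n\ln^3n\le t\le n^{5/3}/\ln n.\tag{1}$$

Put

$$\tau=\lceil n\ln^2n\rceil,\quad h=n^{4/3},\quad L=n^3,\quad \eta=n^{-1/3},$$

$$m=\Delta-2\kappa t,\quad \mu=\kappa t^2/\Delta,\quad \lambda=e^{-2\mu}=N^{-(t/t^*)^2}.$$

By (1), $(t+h)/\Delta=o(\eta)$, and each of $th/\Delta$, $t^3/\Delta^2$ and $\eta\tau$ is $o(n)$. We write $a\lesssim b$ for $a\le N^{o(1)}b$, uniformly in the paths, states and times involved. This absorbs polynomial factors and factors $e^{O(n)}$. A quantity is *negligible* if it is $O(N^{-C})$ for every fixed $C$.

For a set $Q$ of elements, let $D(x,Q)$ be the number of moves from $x$ that add two elements of $Q$. If $Q\cap x=\emptyset$, then by A2 the number of moves that add no element of $Q$ is

$$\Delta-\kappa|Q|+D(x,Q).\tag{2}$$

In particular $|A_k|\ge m$, so the algorithm is never blocked.

Step $k$ is the move from $x_k$ to $x_{k+1}$, and it *examines* $A_k$. A *path* always means a sequence of moves that obeys the tabu rule. The *state* at time $k$ is the path formed by the last $\min(k,t)$ steps. Once a state is repeated, the run is periodic.

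Runs and paths may also be issued from a given state. That state supplies the initial tabu list but is not counted as part of the path. For a path $\gamma$, let $[\gamma]$ be the event that each of its steps selects the best solution in the set it examines.

Distances are measured in moves. Two solutions are *near* if their distance is at most 4. Two times of a path *touch* if they differ by more than $t$ and their solutions are near. A path with no touching times is *simple*.

The tabu rule excludes all interactions at short range.

**Lemma 1.**

i) *On a path with $1\le q\le t+1$ steps the solutions are distinct. Its ends are adjacent only if $q=1$, and near only if $q=O(1)$. At most $(2q^2)^q$ such paths have given ends.*

ii) *$A_j\cap A_k=\emptyset$ whenever $0<k-j\le t$.*

iii) *On a simple path the solutions are distinct, the examined sets are disjoint, and only consecutive solutions are adjacent. Only $O(1)$ of its solutions lie within distance 2 of any given solution, or within distance 4 of one of its own.*

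**Proof:** An element common to both ends cannot be dropped, since it could not be restored in time. So all solutions of the path contain $x_0\cap x_q$. Applied to subpaths, this shows that they are distinct, and A1 gives the next two claims. Each move drops two of at most $2q$ elements outside $x_0\cap x_q$, which gives the count.

If $y\in A_j\cap A_k$, then $x_j,\dots,x_k,y$ is a path with adjacent ends and between 2 and $t+1$ steps, contrary to i). Part iii) follows from i), ii) and the definition. □

The *free walk* chooses $x_{k+1}$ uniformly in $A_k$. If a step of FTS examines only solutions not examined before, its outcome is uniform given the trajectory so far. By Lemma 1, a run therefore behaves as a free walk until its current time touches an earlier one.

## 3. Behavior of short runs

Call a random step *diffuse* if, given the past, each outcome has probability at most $(1+\eta)/\Delta$. Steps of the free walk are diffuse. If only some outcomes satisfy this bound, the next two lemmas apply to the event that all the outcomes taken satisfy it.

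We begin with a mixing estimate. For swaps, much sharper results are due to Diaconis and Shahshahani (1981).

**Lemma 2.** *The number of sequences of $\tau$ moves between two given solutions is $\lesssim\Delta^\tau/N$. Hence $\tau$ diffuse steps end in a given set of polynomial size with probability $\lesssim1/N$.*

**Proof:** Represent solutions as perfect matchings on $2n$ points. For a tour, split each city into two points, one for each incident edge, and let added edges inherit the points freed by the move. A tour has $2^n$ representations, so it suffices to fix one representation $y$ of the target.

Perform uniformly random moves. The union of the current matching with $y$ consists of alternating cycles. The length of a cycle is its number of current pairs, so a common pair has length one. A move on two different cycles merges them. A move within one cycle either preserves its length or splits it, the two new lengths being the cyclic distances between the dropped pairs.

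Fix an integer $b\ge3$. Give a cycle of length $j$ the weight $\max(0,1-j/b)$, and let $\Phi$ be the total weight. A move increases $\Phi$ by at most 1, and at most $bn$ moves increase it. Merging a cycle of length less than $b$ with another decreases $\Phi$ by at least $1/b$. If $\Phi\ge n/b$, there are at least $n/b$ such short cycles, so such a merger has probability at least $1/(2b)$.

Put $\xi=n^{1-1/b}$. Since $bn\xi/\Delta$ and $\xi^{-1/b}$ tend to zero, the next value $\Phi'$ satisfies, given the past,

$$\mathbb E\,\xi^{\Phi'}\le\left(1-\frac1{3b}\right)\xi^{\Phi}+\xi^{n/b+1}.$$

After $\tau$ steps, $\mathbb E\,\xi^\Phi\le4b\,\xi^{n/b+1}$. At $y$ we have $\Phi=n(1-1/b)$, so the probability of being at $y$ is at most $4b\,\xi^{1-n(1-2/b)}$. Since $b$ is arbitrary and $N=n^{n+o(n)}$, the first claim follows. The second uses $(1+\eta)^\tau=e^{o(n)}$. □

Next we control the correction term in (2). A *segment* $I$ is a path with at most $t$ steps, and $U(I)$ is the union of its solutions. Call $I$ *generic* for a set $Q$ if

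$$|Q\cap U(I)|\le h\quad\text{and}\quad D(x,Q\cup U(I))\le D(x,Q)+h\ \text{ for all }x\in X.$$

A path is *regular* if each of its segments $I$ is generic for $\emptyset$, and for $U(I')$ whenever the segment $I'$ ends no later than $I$ begins.

**Lemma 3.** *If $Q$ is fixed and $|Q|\le3t$, a segment of diffuse steps is generic for $Q$ except with negligible probability. Hence a path of polynomially many diffuse steps is regular except with negligible probability.*

**Proof:** Fix $x$. Two elements are *partners* if some move from $x$ adds both. Call a step *bad* in either of these cases:

- it adds an element that belongs to, or has a partner in, the union of $Q$ and the earlier solutions of $I$;
- the two elements it drops are joined by an element of $x$.

At each step only $O(t)$ moves are bad. So the probability of at least $h/10$ bad steps is at most $(O(t^2/(\Delta h)))^{h/10}\le e^{-h}$. This remains negligible after summing over $x$.

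Suppose there are fewer. Then $|Q\cap U(I)|\le n+h/5$. Consider a move counted by $D(x,Q\cup U(I))$ but not by $D(x,Q)$. At most $\kappa n$ of these add an element of the first solution of $I$. For the others, take the first step after which both added elements have appeared, counting $Q$ as present from the start. If only one of the two is new, the step is bad. If both are new, the step uses the same four endpoints as the move from $x$, so it is bad or drops an element of $x$. At most $n$ steps of a segment drop an element of $x$, and each step accounts for at most $2\kappa$ moves. The total is at most $6n+4h/10\le h$. □

A *test run* is a run of FTS with an empty initial list, started from a uniformly random solution. Different test runs have independent starts but use the same costs. Let $\nu(\sigma)$ be the probability that the first $t$ steps of a test run form the path $\sigma$.

The following count shows that $2t$ free steps erase the initial state, up to a factor $N^{o(1)}$.

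**Lemma 4.** *Let $s$ and $\sigma$ be paths with $t$ steps. The number of paths $\pi$ with $t$ steps for which the concatenation $s\pi\sigma$ is a regular path is*

$$\lesssim m^te^{-\mu}/N.\tag{3}$$

*The probability that the free walk from $s$ follows one of these paths $\pi\sigma$ is $\lesssim\nu(\sigma)$.*

**Proof:** Write $\pi=(x_0,\dots,x_t)$ and choose $x_{t-1},\dots,x_\tau$ in this order. The solution $x_r$ must avoid the $2t$ elements added in steps $r+1,\dots,r+t$. It must also avoid the $2(t-r)$ elements dropped in the last $t-r$ steps of $s$. By the tabu rule, none of these elements lies in $x_{r+1}$. By regularity, the two sets share at most $h$ elements, and their union $Q$ satisfies $D(x_{r+1},Q)\le2h$. So (2) leaves at most $m-2\kappa(t-r)+4h$ choices for $x_r$.

Lemma 2 bounds the number of ways to finish. The count is therefore

$$\lesssim\frac{\Delta^\tau}{N}\prod_{r=\tau}^{t-1}\bigl(m-2\kappa(t-r)+4h\bigr)\lesssim\frac{m^te^{-\mu}}N.$$

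Each path $\pi\sigma$ has probability at most $m^{-2t}$. If one exists, then $\sigma$ is regular, and (2) gives

$$\nu(\sigma)\ge\frac1N\prod_{r=0}^{t-1}\bigl(m+2\kappa(t-r)+h\bigr)^{-1}\gtrsim\frac{m^{-t}e^{-\mu}}N.\qquad\square$$

**Lemma 5.** *Consider a bounded number of test runs with $O(L)$ steps each.*

i) *Each is simple and regular except with probability $\lesssim1/N$.*

ii) *Given the trajectories of the others, any one of them can be coupled with a test run on independent costs. Except with probability $\lesssim1/N$, the two coincide and are never near the other trajectories.*

**Proof:** Until its first touch, a test run is a free walk. The solutions that would cause a touch at time $k$ form a set of polynomial size that is known at time $k-\tau$. So i) follows from Lemmas 2 and 3.

For ii), resample the costs examined by the other runs. The new costs are independent of their trajectories. By A4, the test run on the new costs is at a uniformly random solution at every time, so it comes near the others with probability $\lesssim1/N$. If it does not, it examines no resampled cost. □

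Two runs that meet usually carry different tabu lists, and so they separate again. To merge for good they must agree for $t$ steps. The next lemma measures this obstacle. Shared steps are always understood to be taken in the same direction. A *near pair* of two paths consists of one solution from each, the two being near.

**Lemma 6.** *Let $\gamma$ be a fixed simple path, and condition on $[\gamma]$. Let $\gamma'$ be the trajectory of a second run. Suppose both have $O(L)$ steps.*

i) *Let $\gamma'$ be a test run. The probability that it is simple, is near $\gamma$ at two times at least $L$ apart, and does not share $2t$ consecutive steps with $\gamma$ is $\lesssim N^{-2}$.*

ii) *Let $\gamma$ be regular and let $\gamma'$ start from any given state. The probability that $\gamma'$ is simple and regular, that it shares $t$ consecutive steps with $\gamma$, and that no near pair involves a time less than $2t$ on either path, is $\lesssim\lambda/N+N^{-2}$.*

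**Proof:** Let $V=\{x_0,\dots,x_w\}$ be the solutions of $\gamma$. Put $z_j=c(x_j)$ and $z_{w+1}=0$. Given $[\gamma]$, the $z_j$ are independent, and for $1\le j\le w$ the variable $z_j$ is exponential of rate $|A_{j-1}|\in[m,\Delta]$. Given also $z=(z_j)$, the costs outside $V$ are independent exponentials of mean one, shifted by $z_{j+1}$ on $A_j$ and unshifted elsewhere.

A simple $\gamma'$ examines disjoint sets. Given $z$, its probability is thus a product of one-step probabilities, and we may calculate with the Markov chain on states that these define.

By A3 and Lemma 1, only $O(1)$ neighbors of a solution $y$ lie in $V$ or in a set $A_j$ with $x_j\ne y$. Hence, for a constant $C$:

(a) A given step with both ends outside $V$ has probability at most $1/(m-C)$, and so is diffuse.

(b) A given step from $x_j$ to a solution outside $V$ has probability at most $z_{j+1}+1/(m-C)$. Indeed, the cost of its destination has density at most one, and must beat $m-C$ exponentials shifted by at most $z_{j+1}$.

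(c) A step into $x_j$ has probability at most $e^{-dz_j}$ if it examines at least $d$ unshifted costs outside $V$.

Along a simple path, each $z_j$ occurs at most once in (b) and at most once in (c). The first bound increases with $z_j$ and the second decreases, so the mean of their product is at most the product of their means. When averaging a product of these bounds over $z$, we may therefore replace (b) by $3/\Delta$ and (c) by $\Delta/(\Delta+d)$.

*Arrivals.* Let $i_0$ be the first time at which $\gamma'$ is near $\gamma$. Given $z$, such a time exists with probability $\lesssim1/N$. In i) this follows from the uniform start, and in ii) from $i_0\ge2t$ and Lemma 2. Suppose that from time $i_0$ on there are $\tau+1$ consecutive solutions outside $V$, the last of them near $\gamma$. By (a) and Lemma 2, this has total probability $\lesssim N^{-2}$. We exclude it from now on.

*Tracks and excursions.* Let $a$ be the first time at which $\gamma'$ is in $V$. From time $a$ until it is last near $\gamma$, the path $\gamma'$ alternates between *tracks*, which stay in $V$ and may have no steps, and *excursions*, which leave $V$ and return after $2\le q\le\tau+1$ steps. The last excursion may be unfinished. By Lemma 1, a track follows $\gamma$ forward or backward. It is thus determined by its start, direction and length.

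Give an excursion with $q$ steps the weight $3(1+\eta)^{2q}\Delta^{1-q}$. This bounds the product of its averaged one-step bounds, with a factor $(1+\eta)^q$ to spare. We claim that the excursions from a given solution of $V$ have total weight

$$O(1/\Delta).\tag{4}$$

For $q\le3$ there are $O(1)$ excursions, by Lemma 1. Put $q_0=\lfloor n/4\rfloor$. For $4\le q\le q_0$ there are at most $|V|(2q^2)^q$, and their total weight is

$$O(L\Delta)\sum_{q=4}^{q_0}\left(\frac{2(1+\eta)^2q^2}{\Delta}\right)^q=O(L/\Delta^3).$$

Here the expression in parentheses never exceeds $1/3$. For $q>q_0$, applying Lemma 1 to the last $q_0$ steps gives at most $|V|\Delta^q3^{-q_0}$ excursions. Their total weight is $e^{-\Omega(n)}$. This proves (4).

Consequently, from a given start, the combinations of a track of at most $2t$ steps with a following excursion have total weight $O(t/\Delta)\le1/2$.

*Proof of i).* No forward track has $2t$ steps. For $2\le j<w$, a backward step from $x_j$ to $x_{j-1}$ must beat at least $\Delta/2$ costs shifted by $z_{j+1}$. Its probability is at most

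$$\exp\left(-\tfrac\Delta2\max(0,z_{j-1}-z_{j+1})\right).$$

The means of these bounds are bounded away from one, and the bounds are independent for $j$ divisible by 3. So a backward track with $2t$ steps has probability $e^{-\Omega(t)}$, which is negligible.

If all tracks are shorter, then at least $n^{4/3}$ complete combinations of a track and an excursion follow time $a$, since each takes at most $3t$ steps. This has probability $\lesssim2^{-n^{4/3}}$, also negligible.

*Proof of ii).* Fix $a\ge2t$. Let $\pi$ be the $t$ steps before time $a$, and $\sigma$ the $t$ steps after it. The path $\gamma'$ is still near $\gamma$ at some time at least $a+t$. The first $t-1$ steps of $\pi$ are diffuse. By Lemma 3, we may assume that they form a segment $I$ that is generic for every tabu list $F_j$ of $\gamma$.

Suppose $\gamma'$ is at $x_j$ at time $a+r$, where $0\le r<t$. Its tabu list is contained in the union of $U(I)$ and $2r$ further elements. We have $|F_j|=2t$, $|F_j\cap U(I)|\le h$ and $D(x_j,F_j\cup U(I))\le2h$. By A2, at least $2\kappa(t-r)-6h$ moves are tabu for $\gamma$ at $x_j$ but admissible for $\gamma'$. All but $O(1)$ of them lead to unshifted costs outside $V$. So (c) applies to a track step at this time with

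$$d_r=\max(0,\,2\kappa(t-r)-7h).$$

Moreover,

$$\prod_{r=0}^{t-1}\frac{\Delta}{\Delta+d_r}\lesssim e^{-\mu}.$$

The factors of this product that correspond to excursion steps are supplied by the spare factors $1+\eta$. An unfinished final excursion contributes a total weight $e^{o(n)}$. Hence the averaged bounds for all possible $\sigma$ sum to

$$\lesssim e^{-\mu}\,|V|(2t+1)\sum_{k\ge0}2^{-k}\lesssim e^{-\mu}.$$

These bounds do not depend on what precedes $\sigma$. For each $\sigma$ and each trajectory up to time $a-t$, (3) bounds the number of choices of $\pi$. Each has probability at most $(m-C)^{-(t-1)}$, whatever $z$ is. Together they contribute $\lesssim e^{-\mu}/N$. Multiplying the two estimates and summing over $a$ proves ii). □

We also need a lower bound for merging. Fix an integer $M$ with $L\le M=O(L)$, and put $H=2M$. Let $\beta$ be a path with $H$ steps issued from a state $s$. A path $\beta'$ issued from $s'$ *joins* $\beta$ if:

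- both paths are simple and regular;
- the last $t$ steps of $\beta'$ are consecutive steps of $\beta$;
- in every near pair, both times lie in $[M-3t,M+3t]$.

Define

$$Y(\beta,s')=\sum_{\beta'\text{ joins }\beta}\mathbb P([\beta']\mid[\beta]),$$

and let $W(s,s')$ be the mean of $Y(\beta,s')$ when $\beta$ is a free walk from $s$. Let $p_s$ be the distribution of the solution reached by that walk at time $M$. Let $\psi(s,s')$ be the probability that independent free walks of $\tau$ steps from $s$ and $s'$ contain two solutions, one on each, at distance at most 12.

**Lemma 7.** *Suppose $\lambda\ge1/N$. Then $Y(\beta,s')\lesssim\lambda/N$, and*

$$\lambda\sum_xp_s(x)p_{s'}(x)\lesssim W(s,s')+\frac\lambda N\left(\psi(s,s')+\frac1N\right).\tag{5}$$

**Proof:** The first claim is Lemma 6 ii), summed over the length of $\beta'$.

The sum in (5) is the probability that independent free walks $(x_r)$ and $(x'_r)$ from $s$ and $s'$ satisfy $x_M=x'_M$. Call such a pair of walks *proper* if:

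- each walk is simple, and has no solution of time at least $M-\tau$ within distance 12 of one of its own solutions of time at most $M-2\tau$;
- $x_r$ and $x'_{r'}$ are within distance 12 only if $r,r'\ge M-\tau$.

By Lemma 2, one walk violates the first condition with probability $\lesssim1/N$, and the other then hits its endpoint with probability $\lesssim1/N$. Suppose the second condition fails, say with $r\le r'$ and $r<M-\tau$. Reveal the first walk up to time $M-\tau$, then the second walk, then the rest of the first. This gives the bound $\lesssim N^{-2}$ if $r'\ge\tau$, and $\lesssim\psi(s,s')/N$ otherwise. So improper pairs are covered by the last term of (5).

For a proper pair, $A_{M-1}\cap A'_{M-1}\ne\emptyset$. Choose $(r,r')$ minimal in the coordinatewise order with $A_r\cap A'_{r'}\ne\emptyset$, and cut the walks at $x_r$ and $x'_{r'}$. Note that $M-\tau\le r,r'<M$. The free-walk probabilities of the distinct truncated pairs sum to at least the probability of a proper pair.

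Fix a truncated pair and a solution $v\in A_r\cap A'_{r'}$. By minimality, the sets examined so far are disjoint from each other and from $A_r\cup A'_{r'}$. So two runs on the same costs follow the truncated pair with its free-walk probability. They then both move to $v$ with probability at least $1/(2\Delta)$.

Continue from $v=\omega_0$ by an auxiliary walk $\omega$, until the first path has $H$ steps. At each step it chooses uniformly in $A\cap A'$, where $A$ and $A'$ are the admissible sets of the two continued paths. These steps are diffuse. At step $q<t$ the two tabu lists share their $2q$ newest elements, so

$$\frac{|A\cap A'|}{|A\cup A'|}\ge1-\frac{4\kappa(t-q)}m.$$

For $q\ge t$ we have $A=A'$. The product of all these ratios is $\gtrsim\lambda$.

With probability $1-o(1)$, both continued paths are simple. Indeed, properness excludes a touch at $\omega_q$ for $q\le6$. For $q\ge7$, put $q'=\min(q,\lfloor n/4\rfloor)$. A touch requires $\omega_q$ to lie in a set of $O(L\Delta^4)$ solutions known $q'$ steps earlier. By Lemma 1 this has probability $O(L\Delta^4)(2(1+\eta)q'^2/\Delta)^{q'}$, and the sum over $q$ is $o(1)$.

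Fix an $\omega$ for which both paths are simple. We bound from below the conditional probability that both runs take its next step. The destination has not been examined before. At $\omega_0$, it has the least cost of all solutions examined up to that step with probability at least the inverse of a polynomial, since the past depends only on the order of the other costs. At $\omega_q$ with $q\ge1$, Lemma 1 shows that $A\cup A'$ contains no previously selected solution. Given the costs of the selected solutions, the costs in $A\cup A'$ are independent exponentials with nonnegative shifts, and the destination is unshifted. So the probability is at least $1/|A\cup A'|$.

Summing over these $\omega$ gives a probability $\gtrsim\lambda$. Let $\beta$ be the first continued path, and let $\beta'$ be the second, stopped at $\omega_t$. By properness and simplicity, $\beta'$ joins $\beta$ unless one of them is irregular. The probability that a run is simple but irregular is negligible, by Lemma 3. Each pair $(\beta,\beta')$ arises in at most polynomially many ways, and $W(s,s')$ is the sum of $\mathbb P([\beta]\cap[\beta'])$ over joining pairs. This proves (5). □

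## 4. Length of the exploration of FTS algorithm

We now study a single long run, called the *main run*. By A4 we may assume that $x_0$ is uniformly random. Let $T_c$ be the first time at which a state is repeated.

Consider a bounded number of time intervals $[u_i,v_i]$, $1\le i\le q$, with $v_i<u_{i+1}-t$. We call them *windows*. They are *detached* if each $u_i$ is either 0 or satisfies the following conditions:

- $2t\le u_i\le v_i-t$;
- the run is regular on $[u_i-2t,u_i+t]$;
- no time in $[u_i-t,u_i+t]$ touches a time less than $v_q$.

Detached windows may interact with each other and with the rest of the run. They can nevertheless be compared with test runs.

**Lemma 8.** *For fixed windows and paths $\gamma_1,\dots,\gamma_q$, the probability that the windows are detached and carry these paths is $\lesssim$ the probability that $q$ test runs follow these paths.*

**Proof:** Assume that the event can occur. If $u_1=0$, the first window is already a test run and is left unchanged in what follows, so suppose $u_1>0$. Let $\sigma_i$ be the first $t$ steps of $\gamma_i$. Let $B_i$ be the event that each later step of $\gamma_i$ selects the best solution it examines. This event does not depend on what precedes $\sigma_i$.

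By detachment and Lemma 1, each set examined by a test run along $\sigma_i$ is disjoint from all other sets examined along $\gamma_1,\dots,\gamma_q$. So the test runs follow these paths with probability

$$\nu(\sigma_1)\cdots\nu(\sigma_q)\,\mathbb P(B_1\cap\dots\cap B_q).\tag{6}$$

For the main run, sum over the possible trajectories up to time $v_q$. The $2t$ steps starting at time $u_q-t$ examine sets disjoint from all others. They therefore contribute their free-walk probability as an independent factor. By Lemma 4, the sum of this factor over the first $t$ of these steps is $\lesssim\nu(\sigma_q)$.

What remains is the joint probability of $B_q$ and the trajectory up to time $u_q-t$. Sum over the part of this trajectory after $v_{q-1}$, discarding the conditions on it. The events summed are disjoint, so the result is at most the joint probability of $B_q$ and the trajectory up to $v_{q-1}$.

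Repeat for the windows $q-1,\dots,1$. At each stage, the $2t$ steps removed examine sets disjoint from those of the earlier trajectory and of the events $B_i$ retained. We obtain (6), up to a factor $N^{o(1)}$. □

It remains to show that detached windows keep occurring. Fix $0<\delta<1/4$, and put $\ell=\lceil2/\delta\rceil$ and $K=2\ell+1$. Divide time into consecutive *blocks* of $L$ times. Call the run *orderly at time $k$* if its restriction to $[0,k]$ satisfies:

**O1.** Every subpath with at most $4KL$ steps is simple and regular.

**O2.** Among any $K$ consecutive complete blocks, one is *untouched*, that is, none of its times touches another time.

Let $T_f$ be the first time at which the run is not orderly. It is not orderly at any later time.

The *marks* of an orderly run are the time 0 and the midpoints of its untouched complete blocks. Every time is at most $(K+1)L$ after a mark. Windows that start at marks and are separated as above are detached, provided each window with a positive start has at least $t$ steps.

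**Lemma 9.** *Let $T\le N^{1-\delta}$. Then*

i) $\mathbb P(T_f\le\min(T,T_c))\to0$;

ii) $\mathbb P(T_c\le T,\ T_c<T_f)\lesssim T^2\lambda/N+T/N$.

**Proof:** i) Let $k=T_f\le\min(T,T_c)$, and take the marks at time $k-1$. They can be used for windows ending at $k$, because detachment concerns only times before the last endpoint. Define the *pieces* to be the intervals $[u,u'-2t]$ for consecutive marks $u<u'$, together with $[u,k]$ for the last mark. Every window below has length $O(L)$, and so can be chosen in $\lesssim T$ ways.

If O1 fails at time $k$, some window from a mark to $k$ is not simple or not regular. By Lemmas 8 and 5, this has probability $\lesssim T/N$.

Otherwise O1 holds at time $k$, and $K$ consecutive blocks are all touched. Enclose them in a window $I_0$. It starts at the last mark not after their beginning. It ends $2t$ before the first mark after their end, or at $k$ if there is none. It has at most $4KL$ steps, so it is simple.

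The gaps between pieces lie in blocks untouched at time $k-1$. Hence each of the $K$ blocks, except possibly one containing $k$, is touched by a piece outside $I_0$. There are two cases.

- One piece touches three of these blocks. Then $I_0$ is near that piece at two times at least $L$ apart. Both are simple, and they do not share $2t$ consecutive steps, because $k\le T_c$. By Lemmas 8 and 6 i), this has probability $\lesssim T^2N^{-2}$.
- At least $\ell$ different pieces touch $I_0$. Apply Lemma 8, and then Lemma 5 ii) repeatedly, revealing first the test run that corresponds to $I_0$. The probability is $\lesssim T^{\ell+1}N^{-\ell}\le N^{-1}$.

All three bounds tend to zero.

ii) Take the marks and pieces at time $k=T_c$. The two occurrences of the repeated state are shifted by more than $t$, by Lemma 1. All their times are therefore touched, so each occurrence lies in a piece. These pieces are different, because pieces are simple.

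If the first piece starts at time 0, Lemmas 8 and 5 ii) give the bound $\lesssim T/N$. Otherwise both pieces begin with half of an untouched block, and Lemmas 8 and 6 ii) give $\lesssim T^2(\lambda/N+N^{-2})$. □

For the opposite inequality we use the following consequence of Lemma 8.

**Lemma 10.** *Let $I_1,I_2$ be fixed time intervals of length at most $L$, at least $4KL$ apart. Let $f$ be a function of two paths, with values in $[0,1]$. Suppose that the average of $f(\pi_1,g\pi_2)$ over $g\in\Gamma$ is $\lesssim1/N$ for all $\pi_1,\pi_2$. Then, with $f$ evaluated on the paths of the main run on $I_1$ and $I_2$,*

$$\mathbb E\bigl[f;\ T_f>\max(I_1\cup I_2)\bigr]\lesssim1/N.$$

**Proof:** Extend each interval back to the last mark not after its beginning. If necessary, extend the earlier one forward so that it has $t$ steps. This gives detached windows, in one of $O(1)$ positions. By Lemma 8 we may replace them by two test runs. By Lemma 5 ii), with an error $\lesssim1/N$, the run carrying $I_2$ may be replaced by an independent one. Its distribution is invariant under $\Gamma$. □

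The last lemma shows that the search does cycle once $T^2\lambda/N$ is large. The difficulty is that its later states depend on the earlier trajectory, and might steer it away from that trajectory. We overcome this with an estimate that holds for all states at once.

**Lemma 11.** *If $T\le N^{1-\delta}$ and $T^2\lambda/N\ge N^\delta$, then $\mathbb P(T_c\le T)\to1$.*

**Proof:** The hypotheses give $\lambda\ge1/N$ and $T\ge\sqrt N$. Take $M=5KL$ and $H=2M$ in Lemma 7. For $0\le j<J=\lfloor T/H\rfloor$, call $[jH,(j+1)H]$ *epoch $j$*, and let $s_j$ be the state at its start. Let $G_j$ be the event $\min(T_c,T_f)>jH$, and put $G=G_J$. By Lemma 9 i), it suffices to prove $\mathbb P(G)\to0$.

Let $\beta_j$ follow the main run in epoch $j$ until its current time touches an earlier one, and continue from there as an independent free walk. Given the run up to time $jH$ and $\beta_0,\dots,\beta_{j-1}$, the path $\beta_j$ is a free walk from $s_j$. We estimate in two ways the quantity

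$$Z=\sum_{0\le i<j<J}Y(\beta_i,s_j).$$

*Lower estimate.* Let $y^*\lesssim\lambda/N$ be a positive upper bound for $Y$. For a fixed state $s$, the variable $Y(\beta_i,s)$ has conditional mean $W(s_i,s)$. Since $e^{-u}\le1-u/2$ on $[0,1]$, the expression

$$\exp\left(\frac1{y^*}\sum_{i<j}\left(\tfrac12W(s_i,s)-Y(\beta_i,s)\right)\right)$$

has mean at most one. There are $e^{o(n^2)}$ pairs $(s,j)$. So with probability $1-o(1)$, for all of them,

$$\sum_{i<j}W(s_i,s)\le2\sum_{i<j}Y(\beta_i,s)+2n^2y^*.$$

In particular we may take $s=s_j$.

By the Cauchy–Schwarz inequality, $\sum_x\bigl(\sum_jp_{s_j}(x)\bigr)^2\ge J^2/N$. By Lemma 2, the diagonal terms contribute $\lesssim J/N$. Hence

$$\sum_{i<j}\sum_xp_{s_i}(x)p_{s_j}(x)\ge\frac{J^2}{3N}.$$

Lemma 10 gives $\mathbb E[\psi(s_i,s_j);G]\lesssim1/N$. Summing (5) over $i<j$ and taking expectations, we obtain

$$(\mathbb P(G)-o(1))\,\frac{\lambda J^2}N\lesssim\mathbb E[Z;G]+\frac\lambda N\left(J+\frac{J^2}N\right).\tag{7}$$

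*Upper estimate.* The variable $Z$ is a sum of terms $\mathbb P([\beta']\mid[\beta_i])$, where $\beta'$ is issued from $s_j$ and joins $\beta_i$. Imagine $\beta'$ appended to the run at time $jH$. Assign each term to the first of the following four classes that applies.

*Class 1: epoch $i$ has been touched by time $jH$.* In an orderly run, touching times are more than $4KL$ apart. By Lemma 10, the expected number of touching pairs up to time $T$ that occur before $T_f$ is $\lesssim T^2/N$. So this class contributes $\lesssim J(T^2/N)(\lambda/N)$ to $\mathbb E[Z;G]$. In the remaining classes, $\beta_i$ is the actual trajectory in epoch $i$.

*Class 2: a time in $[jH,jH+3t]$ touches an earlier time.* Let $a_j$ be the probability of such a touch for the free walk, given the run up to time $jH$. It equals the corresponding probability for the main run. The event $G_j\setminus G_{j+1}$ occurs for at most one $j$, so the count of touching pairs gives

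$$\sum_j\mathbb E[a_j;G_j]\lesssim1+T^2/N.$$

The first $3t$ steps of $\beta'$ are not near $\beta_i$, so they contribute their free-walk probability. By Lemma 6 ii), the sum over the remaining steps is $\lesssim\lambda/N$. This class contributes $\lesssim J(1+T^2/N)(\lambda/N)$.

*Class 3: a later time of $\beta'$ touches a time $k<jH$ outside epoch $i$.* Let $\beta_i^0$ be the part of $\beta_i$ on $[M-5t,M+5t]$, together with its initial state. Conditioning on $[\beta_i]$ may be replaced by conditioning on $[\beta_i^0]$, because the other steps of $\beta_i$ examine sets disjoint from those of $\beta_i^0$ and $\beta'$.

For a simple regular path $\beta^0$ and a solution $x$, define $\varphi(\beta^0,x)$ as follows. Given $[\beta^0]$, take the probability that a test run satisfies the event of Lemma 6 ii) with $\gamma=\beta^0$ and passes near $x$. Then sum over all lengths up to $H$. For other paths put $\varphi=0$. A path is near only polynomially many solutions, so

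$$\sum_x\varphi(\beta^0,x)\lesssim\lambda/N.$$

Apply Lemma 4 to the first $3t$ steps of $\beta'$. It replaces the part of $\beta'$ from time $2t$ onward by a test run. The terms with given $i,j,k$ therefore sum to $\lesssim\varphi(\beta_i^0,x_k)$. The time $k$ is at least $4KL$ away from the interval that determines $\beta_i^0$. Lemma 10, applied to a multiple of $\varphi$, bounds the expected contribution on $G$ by $\lesssim\lambda/N^2$. So this class contributes $\lesssim J^2T\lambda/N^2$.

*Class 4: all other terms.* Now the sets examined along $\beta_i$ and $\beta'$ are disjoint from all other sets examined before time $jH$. The term is therefore the actual conditional probability that the main run follows $\beta'$. If it does, a state is repeated during epoch $j$.

Here $\beta'$ determines $i$, and a continuation of the run has at most $H$ initial parts that can serve as $\beta'$. On $G_j$, the terms with index $j$ thus sum to at most $H$ times the conditional probability that $jH<T_c\le(j+1)H$. This class contributes at most $H$.

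Since $J\le T\lesssim J$, the four classes together give

$$\mathbb E[Z;G]\lesssim1+\frac{\lambda J^2}N\left(\frac TN+\frac1J\right)\lesssim N^{-\delta}\,\frac{\lambda J^2}N.$$

Comparison with (7) shows that $\mathbb P(G)\to0$. □

We can now state and prove the main result.

**Theorem.** *Apply FTS with the swap or the 2-opt neighborhood to a uniformly random ranking of the $N$ solutions. Suppose that the tenure satisfies (1), and put*

$$t^*=\sqrt{\frac{\Delta\ln N}{2\kappa}},\qquad \alpha=\min\left\{1,\ \frac12+\frac12\left(\frac t{t^*}\right)^2\right\}.$$

*For every fixed $\varepsilon>0$, with probability tending to one, the number of distinct solutions that the algorithm ever visits lies between $N^{\alpha-\varepsilon}$ and $N^{\alpha+\varepsilon}$.*

**Proof:** We may assume $\varepsilon<1/2$. Take $\delta=\varepsilon/2$.

For $T=\lfloor N^{\alpha-\delta}\rfloor$ we have $T\le N^{1-\delta}$ and $T^2\lambda/N\le N^{-2\delta}$. By Lemma 9, the run is orderly at time $T$ with probability tending to one. It then has at least $\lfloor T/(KL)\rfloor$ untouched blocks, and the solutions in these blocks are all distinct. This gives the lower bound.

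The upper bound is trivial if $\alpha+\varepsilon\ge1$. Otherwise $T=\lfloor N^{\alpha+\delta}\rfloor$ satisfies the hypotheses of Lemma 11, and no new solution is visited after time $T_c$. □

The theorem also determines the quality of the solution returned.

**Corollary.** *Consider either neighborhood, with a tenure satisfying (1).*

i) *For a uniformly random ranking, the best solution visited has rank $N^{1-\alpha+o(1)}$, with probability tending to one.*

ii) *Fix $0<\rho<1$. Let the costs be independent and uniform on $\{1,\dots,\lceil N^\rho\rceil\}$, with ties broken by a fixed, independent, uniformly random order. The probability that FTS finds a global optimum tends to one if $\liminf\alpha>\rho$, and to zero if $\limsup\alpha<\rho$. In particular, it tends to one for every such $\rho$ when $t\ge t^*$.*

**Proof:** Generate the ranking by independent uniform variables $u(x)$ on $[0,1]$. Listed in order of first examination, beginning with $x_0$, these values form an initial part of an independent uniform sequence. The best solution examined is always visited, and by the theorem $N^{\alpha+o(1)}$ solutions are examined. Hence the least value visited is $N^{-\alpha+o(1)}$, with probability tending to one.

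The number of solutions with value at most a given $u$ is binomial with mean $Nu$, which gives i). For ii), put $R=\lceil N^\rho\rceil$ and $c(x)=\lceil Ru(x)\rceil$, and break ties by $u$. With probability tending to one the optimal cost is 1. It is found exactly when the least value visited is at most $1/R$. □

## 5. Conclusion

With a label on every solution, tabu search visits all $N$ solutions. We have shown that, for swaps and 2-opt moves on a random objective function, a list of $O(n^{3/2}\sqrt{\ln n})$ dropped elements already carries it through $N^{1-o(1)}$ of them, without randomized moves or restarts. Throughout the range (1), the theorem gives the exact exponent of the number of solutions explored.

The proof also shows what a long list is for. At the critical tenure only a fraction $O(\sqrt{\ln n/n})$ of the moves is tabu, and short cycles are already improbable for much smaller tenures. The real danger is that the search crosses a remote part of its own trajectory and follows it until the two tabu lists coincide. Among $T$ iterations there are about $T^2/N$ crossings, and each leads to a cycle with probability about $e^{-2\kappa t^2/\Delta}$. The critical tenure makes this probability equal to $1/N$.

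Several questions remain open. Our estimates lose factors $N^{o(1)}$, so they do not show that a unique optimum is found when $t>t^*$. They do not cover aspiration criteria or correlated costs. Nor do they cover the one-flip neighborhood of zero-one problems, where the tenure is too short for the search to mix within one turn of the tabu list.
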